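\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\title{Exponential Gap Between the Real and Complex\\ Moment/Sum-of-Squares Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
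We compare the complex moment/sum-of-squares hierarchy of Josz and Molzahn with Lasserre's real hierarchy. The complex one is cheaper at each order, and it has been reported to give the same bounds on optimal power flow problems. We prove that it can be exponentially more expensive, even for least squares problems in $n$ variables of modulus one. There is an absolute constant $c>0$ such that, for every $\epsilon>0$, some instances are solved exactly by the real hierarchy at order~2, whereas the complex hierarchy certifies at most a fraction $\epsilon$ of the optimal value at all orders up to $cn$. This is sharp up to the constant, since complex order $n$ is always as strong as real order~2. The separation carries over to optimal power flow.
\end{abstract}

\noindent\textbf{Key words.} Lasserre hierarchy, Hermitian sums of squares, Shor relaxation, unimodular quadratic programming, degree lower bound, optimal power flow.

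\section{Introduction}

Minimizing a Hermitian form over complex numbers of modulus one is a basic non-convex problem. It appears in phase retrieval~\cite{wam}, angular synchronization~\cite{bbs}, combinatorial optimization~\cite{ssa}, and electric power systems (Section~\ref{sec:opf}). Two hierarchies of semidefinite programs apply to it. The real hierarchy~\cite{lasserre} separates real and imaginary parts and uses squares of arbitrary polynomials. The complex hierarchy of Josz and Molzahn~\cite{jm15,jm18} uses only squared moduli of holomorphic polynomials, and converges by a theorem of D'Angelo and Putinar~\cite{dp}. Its matrices are smaller, which has made it attractive for large problems~\cite{jm18,wm}.

The value of this saving depends on how many more orders the complex hierarchy needs. On Hermitian quadratic programs, both hierarchies start at the Shor bound. Josz and Molzahn observed that they also agree at higher orders on small power networks~\cite[Section 4.2.3]{jm15}, and later reported such agreement in all of their power flow experiments~\cite[Section 2]{jm18}. They argued that one should relax first and convert to real numbers afterwards. This raises the question of whether the complex hierarchy reproduces the real one on such programs after a modest increase of the order. We show that it does not, and determine the increase needed to reproduce order~2.

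Differences between the hierarchies are known for other problems. There are examples in two variables whose bounds differ at order~2~\cite{jm15,wang}. For quartic forms on products of spheres, the analogous comparison is between symmetric extensions of quantum states with and without positive partial transposes~\cite{dps,ff}. There the rates of convergence differ~\cite{nop}, and isotropic states show a loss that grows with the dimension~\cite{jv}. None of these problems is a Hermitian quadratic program, and their bounds differ at the lowest admissible order already. Linear degree lower bounds such as~\cite{grigoriev} apply to the real hierarchy, so they do not separate the two. To our knowledge, it had not been excluded that complex order~3 is as strong as real order~2 on every unimodular quadratic program.

Our results are the following:
\begin{enumerate}
\item unimodular least squares problems in $n$ variables on which real order~2 is exact, while complex order $cn$ closes an arbitrarily small fraction of the gap left by the Shor relaxation (Theorem~\ref{th:main}); this gap is proportional to the range of the objective, and the linear order is optimal (Proposition~\ref{prop:compare});
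\item a method for building feasible points of the complex hierarchy at linear order from an indefinite covariance matrix (Proposition~\ref{prop:gauss});
\item stability of the separation under perturbation of the data (Corollary~\ref{cor:open}) and under the strengthenings of~\cite{jm18,wang} that involve one or two conjugate variables at a time (Remark~\ref{rem:variants});
\item the same separation for optimal power flow, and a separation up to an order proportional to the square root of the number of buses on networks of degree three without transformers (Theorem~\ref{th:opf}).
\end{enumerate}

Section~\ref{sec:motivation} recalls the two hierarchies and explains where they differ. The separation is proven in Section~\ref{sec:main} and transferred to power networks in Section~\ref{sec:opf}. Section~\ref{sec:conclusion} ends with a question.

\section{Motivation}
\label{sec:motivation}

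We write $\T$ for the unit circle, $\ii$ for the imaginary unit, $(\cdot)^T$ for the transpose, and $(\cdot)^H$ for the conjugate transpose. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Given a Hermitian matrix $C$ of order $n\geqslant2$, the unimodular quadratic program is
\begin{equation}
\label{eq:uqp}
\boxed{\;f^\opt:=\min_{z\in\C^n}\ f(z):=z^HCz\quad\text{s.t.}\quad|z_i|^2=1,\quad i=1,\dots,n.\;}
\end{equation}

\subsection{The Two Hierarchies}

Both relaxations of order $d\geqslant1$ minimize $L(f)$ over linear functionals $L$ that commute with conjugation, satisfy $L(1)=1$, and vanish on those polynomials of their domain that vanish on $\T^n$.
\begin{itemize}
\item In the \emph{complex relaxation}, $L$ is defined on the span of the $\bar z^\alpha z^\beta$ with $|\alpha|,|\beta|\leqslant d$, and $L(|p|^2)\geqslant0$ for all holomorphic polynomials $p$ of degree at most $d$.
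\item In the \emph{real relaxation}, $L$ is defined on the span of the $\bar z^\alpha z^\beta$ with $|\alpha|+|\beta|\leqslant2d$, and $L(|q|^2)\geqslant0$ for all $q\in\C[\bar z,z]$ of total degree at most $d$.
\end{itemize}
Here $|\alpha|:=\alpha_1+\dots+\alpha_n$. The optimal values are denoted by $\rho^\C_d$ and $\rho^\R_d$. They are unchanged when each variable is multiplied by a constant of modulus one. As shown in~\cite{jm15}, both converge to $f^\opt$, and
\[
\rho^\C_1=\rho^\R_1,\qquad\rho^\C_d\leqslant\rho^\R_d.
\]
The moment matrices have $\binom{n+d}{d}$ and $\binom{2n+d}{d}\leqslant\binom{n+d}{d}^2$ rows, respectively. Thus the complex hierarchy saves at most a square root in size. An inequality in the other direction comes from clearing denominators, as is done for one variable in~\cite[Proposition 3.6]{wang}.

\begin{proposition}
\label{prop:compare}
If $d\geqslant rn/2$, then $\rho^\R_r\leqslant\rho^\C_d$. In particular, $\rho^\R_2\leqslant\rho^\C_n$.
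\end{proposition}
\begin{proof}
Let $L$ be feasible at complex order $d$, and note that $d\geqslant r$. For $|\alpha|+|\beta|\leqslant2r$, let $L'(\bar z^\alpha z^\beta)$ be $L(\bar z^\alpha z^\beta)$ if $|\alpha|=|\beta|$, and $0$ otherwise. Then $L'(f)=L(f)$, and only positivity needs checking. Split $q$ of total degree at most $r$ into parts $q_k$ according to $k=|\beta|-|\alpha|$, so that $L'(|q|^2)=\sum_kL(|q_k|^2)$. Conjugating $q_k$ if necessary, assume $k\geqslant0$. With $s:=\lfloor(r-k)/2\rfloor$, the product $(z_1\cdots z_n)^sq_k$ agrees on $\T^n$ with a holomorphic polynomial of degree at most $sn+k\leqslant rn/2$. Hence $L(|q_k|^2)\geqslant0$.
\end{proof}

\subsection{Where They Differ}

Let $\ell$ and $\ell'$ be linear forms. The real hierarchy can use the inequality $|\ell+\bar\ell'|^2\geqslant0$, and hence the Cauchy--Schwarz inequality for the product $\ell\ell'$. The complex hierarchy can do so at low order when one of the two forms involves few variables, by clearing denominators. We will see that it cannot do so when both are dense.

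To exploit this, we hide dense linear forms $\ell_1(w),\dots,\ell_m(w)$ in a vector $w\in\C^N$, in such a way that $\sum_j\ell_j^2$ is essentially $\sum_kw_k^2$, while a small fraction of the entries of $w$ says little about the $\ell_j$. This idea comes from multiplicative secret sharing~\cite{cdm}. We then give $w$ a formal covariance that violates the Cauchy--Schwarz inequality. Gaussian vectors whose covariance is only locally positive were used for Sherali--Adams lower bounds in~\cite{cmm}, and restricted isometries were used to produce locally positive matrices in~\cite{bdms}. Local positivity does not suffice here, because the complex moment matrix couples all of the variables. Proposition~\ref{prop:gauss} addresses this difficulty.

It remains to express $w_k^2$ using a Hermitian objective and unimodular variables, that is to say, by a planar linkage. We use an approximate reflection in the spirit of Kempe's reversor~\cite{kempe}. The linkage must be designed so that no holomorphic polynomial in its variables reveals $\bar w_k$.

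\section{Separation of the Real and Complex Hierarchies}
\label{sec:main}

\begin{theorem}
\label{th:main}
There are absolute constants $c>0$ and $n_0\geqslant1$ with the following property. For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for every positive multiple $n$ of $n_0$, some instance of \eqref{eq:uqp} with $0\preccurlyeq C\preccurlyeq I$ satisfies:
\begin{enumerate}
\item $\rho^\R_2=f^\opt\geqslant c_\epsilon n$;
\item $0\leqslant\rho^\C_1\leqslant\rho^\C_d\leqslant\epsilon f^\opt$ for all $1\leqslant d\leqslant cn$;
\item $L(f)\geqslant f^\opt+c_\epsilon L(|Pz|^2)$ for every $L$ feasible at real order~$2$, where $P$ projects orthogonally onto the orthogonal complement of a global solution $z^\opt$.
\end{enumerate}
\end{theorem}

On these instances, the real hierarchy finds the global solution with a moment matrix of $O(n^2)$ rows. The complex hierarchy needs $2^{\Omega(n)}$ rows to certify more than a fraction $\epsilon$ of its value. Other values of $n$ in Points 1 and 2 are obtained by padding $C$ with zeros.

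The proof occupies Sections~\ref{sub:cov}--\ref{sub:real}. The variables are arranged in $N=3m$ blocks of constant size. There are three parameters, chosen in this order: $K:=576/\epsilon$, then a small $\sigma>0$, then a small $\mu\in(0,1/2]$. None of them depends on $N$. We set
\[
t:=96K^2,\qquad\kappa:=100K^2,\qquad\tau:=K\sigma^2/3,
\]
and require $\tau\leqslant1$.

\subsection{An Indefinite Covariance}
\label{sub:cov}

The first lemma is a standard consequence of concentration of measure (proof in Appendix~\ref{app:spread}).

\begin{lemma}
\label{lem:spread}
There is an absolute constant $\delta\in(0,1)$ such that, for every $N=3m$, there are $A\in\R^{m\times N}$ and $B\in\C^{m\times N}$ for which the rows of $A$, $B$, $\bar B$ form an orthonormal basis of $\C^N$, and $|Bq|\geqslant|q|/4$ whenever $q\in\C^N$ has at most $\delta N$ non-zero entries.
\end{lemma}

The matrices $A^TA$, $B^HB$, and $B^T\bar B$ are mutually orthogonal projectors with sum $I$. Therefore
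\begin{equation}
\label{eq:identity}
w^Tw=(Aw)^T(Aw)+2(Bw)^T(\bar Bw),\qquad w\in\C^N.
\end{equation}
Define
\[
Q:=A^TA+t^{-1}B^HB+tB^T\bar B,\qquad\Gamma:=\bar Q=Q^{-1},\qquad\Sigma:=KA^TA.
\]
By \eqref{eq:identity}, $|w^Tw|\leqslant w^HQw$. Since $\Tr\Sigma=KN/3$ and $\Tr(Q\Gamma)=N$, no random vector $\xi\in\C^N$ satisfies $\E\,\xi\xi^H=\Gamma$ and $\E\,\xi\xi^T=\Sigma$. We nevertheless use these values as formal moments. On the complex vector space of functions $\lambda(\xi)=p^H\xi+q^T\bar\xi$, they define the Hermitian form
\[
\langle\lambda,\lambda\rangle:=p^H\Gamma p+q^H\Gamma q+2\re(p^H\Sigma\bar q),
\]
which is the formal value of $\E|\lambda(\xi)|^2$. Hermitian forms are conjugate-linear in their first argument. In the basis $(\re\xi_k,\im\xi_k)_k$, this form has a real symmetric matrix $X$ with $\|X\|\leqslant t+K$. Note that $q_k=\dbar_k\lambda$, where $\dbar_k:=\partial/\partial\bar\xi_k$.

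\begin{lemma}
\label{lem:positive}
For every $S\subset\{1,\dots,N\}$ with $|S|\leqslant\delta N$, the Hermitian form
\[
\langle\lambda,\lambda'\rangle_S:=\langle\lambda,\lambda'\rangle+\kappa\sum_{k\notin S}\overline{\dbar_k\lambda}\;\dbar_k\lambda'
\]
is positive definite.
\end{lemma}
\begin{proof}
We have $2|p^H\Sigma\bar q|\leqslant2K|Ap||q|\leqslant\frac12p^H\Gamma p+2K^2|q|^2$ and $q^H\Gamma q\geqslant t|Bq|^2$. Split $q=q'+q''$, with $q'$ supported on $S$ and $q''$ off $S$. Lemma~\ref{lem:spread} gives $|Bq|^2\geqslant\frac12|Bq'|^2-|q''|^2\geqslant\frac1{32}|q'|^2-|q''|^2$. Hence $\langle\lambda,\lambda\rangle_S\geqslant\frac12p^H\Gamma p+K^2|q'|^2+2K^2|q''|^2$.
\end{proof}

In particular, the submatrix of $X$ that corresponds to $S$ is positive definite. It is the covariance of a genuine centered Gaussian vector $\xi_S=(\xi_k)_{k\in S}$, and these vectors have consistent marginals. From now on, $\E$ denotes their expectation. It is applied only to functions of at most $\delta N$ of the $\xi_k$.

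\subsection{From Covariance to Complex Moments}
\label{sub:gauss}

Let $J\geqslant1$, and let $(\pi_\xi)_{\xi\in\C}$ be a measurable family of probability measures on $\T^J$. Consider $N$ blocks of $J$ variables. A monomial $a$ in these variables and their conjugates factors as $a_1\cdots a_N$, with one factor per block. If it involves at most $\delta N$ blocks, set
\begin{equation}
\label{eq:L}
L(a):=\E\prod_{k=1}^N\int a_k\,d\pi_{\xi_k}.
\end{equation}
By a \emph{trigonometric polynomial} we mean a finite linear combination of functions $e^{\ii\lambda(\xi)}$ with $\lambda$ real-valued and $\R$-linear. The following criterion is an inequality of Cram\'er--Rao type in which only anti-holomorphic derivatives appear.

\begin{proposition}
\label{prop:gauss}
Assume that, for every holomorphic polynomial $p$ in $J$ variables, the function $\hat p(\xi):=\int p\,d\pi_\xi$ is a trigonometric polynomial and
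\begin{equation}
\label{eq:CR}
\int|p|^2d\pi_\xi\ \geqslant\ \sum_{j\geqslant0}\frac{\kappa^j}{j!}\,|\dbar^j\hat p(\xi)|^2,\qquad\xi\in\C.
\end{equation}
Then \eqref{eq:L} is feasible for the complex relaxation of order $d$ on $\T^{JN}$ whenever $2d\leqslant\delta N$.
\end{proposition}
\begin{proof}
The linear constraints hold because the $\pi_\xi$ are probability measures on $\T^J$. We must show that the matrix $L(\bar aa')$, indexed by the holomorphic monomials $a,a'$ of degree at most $d$, is positive semidefinite. For holomorphic $p,p'$ in one block, write
\[
\int\bar pp'\,d\pi_\xi=G_\xi(p,p')+D_\xi(p,p'),\qquad G_\xi(p,p'):=\sum_{j\geqslant0}\frac{\kappa^j}{j!}\,\overline{\dbar^j\hat p(\xi)}\;\dbar^j\widehat{p'}(\xi).
\]
Both terms are bounded functions of $\xi$. The form $D_\xi$ is positive semidefinite by \eqref{eq:CR}. Moreover $G_\xi(1,1)=1$ and $D_\xi(1,\cdot)=0$. Expanding the product in \eqref{eq:L} yields $L(\bar aa')=\sum_SM_S(a,a')$, where
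\[
M_S(a,a'):=\E\Big[\prod_{k\in S}D_{\xi_k}(a_k,a'_k)\prod_{k\notin S}G_{\xi_k}(a_k,a'_k)\Big].
\]
This entry is zero unless both $a$ and $a'$ involve every block of $S$. We fix $S$ with $|S|\leqslant d$, restrict to such monomials, and prove that $M_S\succcurlyeq0$. Each integrand depends on at most $2d$ of the $\xi_k$, including those in $S$, so we may condition on $\xi_S$.

Expand $\prod_{k\notin S}\hat a_k(\xi_k)=\sum_\lambda c_{a,\lambda}e^{\ii\lambda}$. Since $\dbar_ke^{\ii\lambda}=\ii(\dbar_k\lambda)e^{\ii\lambda}$, we have
\begin{equation}
\label{eq:Gproduct}
\prod_{k\notin S}G_{\xi_k}(a_k,a'_k)=\sum_{\lambda,\lambda'}\overline{c_{a,\lambda}}\,c_{a',\lambda'}\,e^{\ii(\lambda'-\lambda)}\exp\Big(\kappa\sum_{k\notin S}\overline{\dbar_k\lambda}\;\dbar_k\lambda'\Big).
\end{equation}
The form $\langle\cdot,\cdot\rangle$ is positive definite on the linear functions of $(\xi_S,\bar\xi_S)$. Thus every real-valued $\lambda$ decomposes uniquely as $\lambda_S+\lambda_\perp$, where $\lambda_S$ is such a function and $\lambda_\perp$ is orthogonal to all of them. Both parts are real-valued, and $\dbar_k\lambda_\perp=\dbar_k\lambda$ for $k\notin S$. Gaussian conditioning gives, for each term of \eqref{eq:Gproduct},
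\[
\E\big[e^{\ii(\lambda'-\lambda)}\,\big|\,\xi_S\big]=\exp\Big(\ii(\lambda'_S-\lambda_S)-\tfrac12\langle\lambda'_\perp-\lambda_\perp,\lambda'_\perp-\lambda_\perp\rangle\Big).
\]
With $b_{a,\lambda}:=c_{a,\lambda}\exp(\ii\lambda_S-\frac12\langle\lambda_\perp,\lambda_\perp\rangle)$, the conditional expectation of \eqref{eq:Gproduct} is therefore
\[
\sum_{\lambda,\lambda'}\overline{b_{a,\lambda}}\,b_{a',\lambda'}\exp\langle\lambda_\perp,\lambda'_\perp\rangle_S.
\]
By Lemma~\ref{lem:positive} and the Schur product theorem, this is a positive semidefinite matrix in $(a,a')$ for every value of $\xi_S$. So is its entrywise product with $\prod_{k\in S}D_{\xi_k}(a_k,a'_k)$. Integrating over $\xi_S$ gives $M_S\succcurlyeq0$.
\end{proof}

\subsection{The Instance}
\label{sub:instance}

Let $e_1,e_2,e_3$ be the canonical basis of $\mathbb{Z}^3$. A \emph{progression} is a pair $(\gamma,\alpha)$ such that $\alpha\neq0$ has non-negative integer entries and $\gamma,\gamma+\alpha,\gamma+2\alpha\in\{0,\dots,4\}^3$. A block has a variable $y_\gamma$ for each $\gamma\in\{0,\dots,4\}^3$, and a variable $y_{\gamma,\alpha,\nu}$ for each progression and each $\nu\in\{\mu,\ii\mu\}$. The number $J$ of these variables is an absolute constant.

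Let $x\in\C^{JN}$ collect the variables of all $N$ blocks, and let $x_*$ be the average of the $N$ variables $y_0$. In block $k$, define the linear forms
\[
w_k:=\sum_{i=1}^3y_{2e_i},\qquad s_k:=\sum_{i,j=1}^3y_{2e_i+2e_j},
\]
and let $\mathcal{R}_k$ be the set of the \emph{residuals}
\begin{equation}
\label{eq:residuals}
y_0-x_*\qquad\text{and}\qquad y_{\gamma,\alpha,\nu}-y_{\gamma+\alpha}-\nu y_{\gamma+2\alpha}+\bar\nu y_\gamma.
\end{equation}
With $g:=\frac1N\sum_ks_k-\tau x_*$, put
\begin{equation}
\label{eq:f1}
f_1(x):=w^HQw+\frac N\tau|g|^2+\mu^{-3}\sum_{k=1}^N\sum_{r\in\mathcal{R}_k}|r|^2.
\end{equation}
Small residuals force $x_*s_k$ to be close to $w_k^2$. A small $g$ then forces $|w^Tw|$ to be close to $\tau N$, so that $w^HQw$ cannot be much less than $\tau N$.

To obtain an exact optimal value, we add a way of switching $x$ off at a fixed cost. The variables of the final problem are $z_{ij}\in\T$, with $1\leqslant i\leqslant JN$ and $j\in\{0,1,2\}$, so $n=3JN$. With $\omega:=e^{2\pi\ii/3}$, define the linear forms
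\[
x_i:=\frac13\sum_jz_{ij},\qquad u:=\frac1n\sum_{i,j}\bar\omega^jz_{ij},\qquad v_{ij}:=z_{ij}-x_i-\omega^ju,
\]
and the objective
\begin{equation}
\label{eq:F}
\boxed{\;F(z):=f_1(x)+2\mu^{-3}|v|^2+\frac{\tau N}{32}|u|^2.\;}
\end{equation}
At the point $z^\opt_{ij}:=\omega^j$ we have $x=0$, $v=0$, and $u=1$, so $F(z^\opt)=\tau N/32$. The decomposition $z_{ij}=x_i+\omega^ju+v_{ij}$ is orthogonal. Hence, on $\T^n$,
\begin{equation}
\label{eq:b}
b:=1-|u|^2=\frac1n|Pz|^2=\frac1n\big(3|x|^2+|v|^2\big).
\end{equation}

\subsection{Bound from the Complex Hierarchy}
\label{sub:complex}

We construct the measures $\pi_\xi$ in two steps. First $\xi$ is sent to a random point $w$ of the closed unit disc, and then $w$ is sent to a random point of $\T^J$.

\medskip\noindent\emph{First step.} Define
\begin{align*}
\phi(\xi)&:=\tfrac18\big(\sin(8\sigma\re\xi)+\ii\sin(8\sigma\im\xi)\big),\\
\theta(\xi)&:=8|\phi(\xi)|^5+3\sum_{l=1}^4\sum_{j\geqslant1}\frac{\kappa^j}{j!}\,|\dbar^j(\phi^l)(\xi)|^2.
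\end{align*}
We have $|\phi|\leqslant1/5$, and $\theta\leqslant1$ when $\sigma$ is small (Appendix~\ref{app:moments}). Let $d\zeta$ be the uniform probability measure on $\T$, and let $\mathcal{P}_\phi(\zeta)=1+2\re\sum_{l\geqslant1}(\phi\bar\zeta)^l\geqslant2/3$ be the Poisson kernel. Let $\pi^0_\xi$ consist of an atom of mass $1-\theta$ at $\phi$, together with the density
\[
\theta\,\mathcal{P}_\phi(\zeta)-2\re\sum_{l\geqslant5}(\phi\bar\zeta)^l\ \geqslant\ \tfrac23\theta-\tfrac52|\phi|^5\ \geqslant\ \tfrac13\theta
\]
with respect to $d\zeta$. This is a probability measure. Its moment $\int w^ld\pi^0_\xi$ equals $\phi^l$ for $0\leqslant l\leqslant4$ and $0$ for $l\geqslant5$.

Let $h(w)=\sum_lh_lw^l$ be a uniform limit of holomorphic polynomials on the closed disc. Then $\hat h(\xi):=\int h\,d\pi^0_\xi=\sum_{l\leqslant4}h_l\phi^l$ is a trigonometric polynomial. By the definition of $\theta$ and the Cauchy--Schwarz inequality,
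\begin{equation}
\label{eq:CRdisc}
\int|h|^2d\pi^0_\xi-|\hat h|^2=\int|h-\hat h|^2d\pi^0_\xi\ \geqslant\ \frac\theta3\sum_{l\geqslant1}|h_l|^2\ \geqslant\ \sum_{j\geqslant1}\frac{\kappa^j}{j!}|\dbar^j\hat h|^2.
\end{equation}

\medskip\noindent\emph{Second step.} Given $|w|\leqslant1$, draw $\eta$ uniformly in $\T$. Let $\zeta_1,\zeta_2,\zeta_3$ be the roots of
\begin{equation}
\label{eq:cubic}
\zeta^3-w\zeta^2+\eta\bar w\zeta-\eta,
\end{equation}
in uniformly random order. Their sum is $w$, and they lie on $\T$. Indeed, for $|w|<1$ they are the points where the Blaschke product $\zeta^2(\zeta-w)/(1-\bar w\zeta)$ equals $\eta$, and the case $|w|=1$ follows by continuity. Let $a_1,a_2,a_3$ be square roots of $\zeta_1,\zeta_2,\zeta_3$ with independent uniform signs, and set
\begin{equation}
\label{eq:intended}
y_\gamma:=a^\gamma,\qquad y_{\gamma,\alpha,\nu}:=a^\gamma\,\frac{a^\alpha-\bar\nu}{1-\nu a^\alpha}.
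\end{equation}
This is a point of $\T^J$. We define $\pi_\xi$ as its law when $w$ is drawn from $\pi^0_\xi$.

\begin{lemma}
\label{lem:channel}
The measures $\pi_\xi$ satisfy the assumptions of Proposition~\ref{prop:gauss}.
\end{lemma}
\begin{proof}
Consider first a holomorphic polynomial in $a$. Its average over signs and orderings is a symmetric polynomial in $\zeta_1,\zeta_2,\zeta_3$. By \eqref{eq:cubic}, it is a polynomial in $w$, $\eta\bar w$, and $\eta$. Averaging over $\eta$ leaves a polynomial in $w$ alone.

Because $\alpha$ has non-negative entries and $|\nu|<1$, the functions \eqref{eq:intended} are uniform limits on $\T^3$ of holomorphic polynomials in $a$. Hence, for any holomorphic polynomial $p(y)$, the conditional mean $h(w)$ of $p$ given $w$ is a uniform limit of holomorphic polynomials on the closed disc. We have $\hat p=\hat h$, and $\int|p|^2d\pi_\xi\geqslant\int|h|^2d\pi^0_\xi$ by Jensen's inequality. Now \eqref{eq:CRdisc} gives \eqref{eq:CR}.
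\end{proof}

\begin{proposition}
\label{prop:complex}
If $\sigma$ and then $\mu$ are small enough, the complex relaxation of order $d\leqslant\delta N/2$ for $F$ has value at most $18\tau N/K$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:channel} and Proposition~\ref{prop:gauss}, the functional \eqref{eq:L} is feasible at order $d$ for $x\in\T^{JN}$. The substitution $z_{ij}:=x_i$ turns it into a feasible point for $z\in\T^n$. It gives $u=0$ and $v=0$, so the objective value is $L(f_1)$.

At the points \eqref{eq:intended}, we have $y_0=x_*=1$ and $s_k=w_k^2$, and $w_k$ is the point of the disc drawn in the first step. The first residual in \eqref{eq:residuals} vanishes. The others have modulus $|\nu^2a^{3\alpha}-\mu^2a^\alpha|/|1-\nu a^\alpha|\leqslant4\mu^2$. The last term of \eqref{eq:f1} thus contributes at most $16J\mu N$.

For small $\sigma$, the moments of $w$ under $L$ are close to the formal Gaussian moments of $\sigma\xi$. Precisely, we check in Appendix~\ref{app:moments} that
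\begin{equation}
\label{eq:moments}
L(w^HQw)=\big(\sigma^2+O(\sigma^4)\big)N,\qquad L(|g|^2)=\frac{2\sigma^4}N+O(\sigma^5),
\end{equation}
with constants that depend only on $K$. Since $N\geqslant3$, these quantities are at most $2\sigma^2N$ and $\sigma^4$ when $\sigma$ is small. Taking $16J\mu\leqslant\sigma^2$, we get $L(f_1)\leqslant(2+3/K+1)\sigma^2N\leqslant6\sigma^2N=18\tau N/K$.
\end{proof}

\subsection{Bound from the Real Hierarchy}
\label{sub:real}

\begin{proposition}
\label{prop:real}
If $\mu$ is small enough in terms of $\tau$, every $L$ feasible at real order~$2$ satisfies
\[
L(F)\geqslant\frac{\tau N}{32}\big(1+L(b)\big).
\]
\end{proposition}
\begin{proof}
In this proof, all implied constants are absolute. On polynomials of total degree at most~2, consider the seminorm $\|q\|_L:=L(|q|^2)^{1/2}$. Let $\ell,\ell'$ be linear forms in $z$, and let $M$ be the sum of the moduli of the coefficients of $\ell$. Since $\|z_{ij}\ell'\|_L=\|\ell'\|_L$, the triangle inequality gives
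\begin{equation}
\label{eq:product}
\|\bar\ell\ell'\|_L=\|\ell\bar\ell'\|_L=\|\ell\ell'\|_L\leqslant M\|\ell'\|_L.
\end{equation}
We have $M=1$ for $x_i$, $x_*$, and $u$. Let $V_k^2$ be the sum of $\|v_{ij}\|_L^2$ over all $j$ and all $i$ in block $k$. Set
\[
R_k^2:=\sum_{r\in\mathcal{R}_k}\|r\|_L^2,\qquad\beta:=\|b\|_L,\qquad\Delta_k:=\mu\beta+\frac{V_k+R_k}\mu,\qquad\Delta^2:=\frac1N\sum_k\Delta_k^2.
\]

\emph{Step 1: the moduli.} Let $i$ belong to block $k$. On $\T^n$,
\[
|x_i|^2-b+\omega^j\bar x_iu+\bar\omega^jx_i\bar u=|x_i+\omega^ju|^2-|z_{ij}|^2=-\bar z_{ij}v_{ij}-\bar v_{ij}(x_i+\omega^ju).
\]
By \eqref{eq:product}, the right side has seminorm at most $3V_k$. Averaging over $j$ with weights $1$ and $\bar\omega^j$ gives
\begin{equation}
\label{eq:moduli}
\big\||x_i|^2-b\big\|_L\leqslant3V_k,\qquad\|\bar x_iu\|_L\leqslant3V_k.
\end{equation}
Therefore $L(|x_i|^2)=L(b|x_i|^2)+\|\bar x_iu\|_L^2\leqslant\beta(\beta+3V_k)+9V_k^2\leqslant2\beta^2+12V_k^2$. By \eqref{eq:b},
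\begin{equation}
\label{eq:Lb}
L(b)\leqslant2\beta^2+\frac{13}NL(|v|^2).
\end{equation}

\emph{Step 2: exchanging factors.} Fix a block $k$, and write $q\approx q'$ when $\|q-q'\|_L=O(\Delta_k)$. Let $x_1,\dots,x_4$ stand for any four variables of the block, not necessarily distinct. By \eqref{eq:moduli}, for any two of them,
\[
L(|x_i|^2|x_j|^2)=\beta^2+O(\beta V_k+V_k^2)=\beta^2+O(\Delta_k^2).
\]
Each of $x_1x_4-x_2x_3$, $\ \bar x_1x_2-\bar x_3x_4$, and $\bar x_1x_3-\bar x_2x_4$ thus has squared seminorm $2\beta^2-2\re L(\bar x_1\bar x_4x_2x_3)+O(\Delta_k^2)$. Consequently,
\begin{equation}
\label{eq:swap}
x_1x_4\approx x_2x_3\quad\Longleftrightarrow\quad\bar x_1x_2\approx\bar x_3x_4\quad\Longleftrightarrow\quad\bar x_1x_3\approx\bar x_2x_4.
\end{equation}

\emph{Step 3: progressions.} Let $\ell:=\nu y_{\gamma+2\alpha}-\bar\nu y_\gamma$. Since $y_{\gamma,\alpha,\nu}-(y_{\gamma+\alpha}+\ell)$ is a residual, $|y_{\gamma,\alpha,\nu}|^2-|y_{\gamma+\alpha}+\ell|^2$ has seminorm at most $3R_k$ by \eqref{eq:product}. In view of \eqref{eq:moduli}, the polynomial
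\[
|y_{\gamma+\alpha}+\ell|^2-|y_{\gamma+\alpha}|^2=2\re\big[\nu(\bar y_{\gamma+\alpha}y_{\gamma+2\alpha}-\bar y_\gamma y_{\gamma+\alpha})\big]+|\ell|^2
\]
has seminorm at most $3R_k+6V_k$, and $|\ell|^2$ has seminorm at most $4\mu^2(\beta+3V_k)$. Dividing by $\mu$ and using both values of $\nu$, we obtain for every progression
\begin{equation}
\label{eq:progression}
\bar y_\gamma y_{\gamma+\alpha}\approx\bar y_{\gamma+\alpha}y_{\gamma+2\alpha},\qquad\text{and hence}\qquad y_\gamma y_{\gamma+2\alpha}\approx y_{\gamma+\alpha}^2.
\end{equation}

\emph{Step 4: products.} Fix $i,j\in\{1,2,3\}$, possibly equal, and abbreviate $y_{pe_i+qe_j}$ to $y_{pq}$ for $0\leqslant p,q\leqslant2$. By \eqref{eq:progression}, $y_{00}y_{22}\approx y_{11}^2\approx y_{01}y_{21}$, so $\bar y_{00}y_{01}\approx\bar y_{21}y_{22}$ by \eqref{eq:swap}. Two further progressions extend this to
\[
\bar y_{01}y_{02}\approx\bar y_{00}y_{01}\approx\bar y_{21}y_{22}\approx\bar y_{20}y_{21}.
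\]
Apply \eqref{eq:swap} to the second and fourth terms, and to the first and third terms. This gives $\bar y_{00}y_{20}\approx\bar y_{01}y_{21}\approx\bar y_{02}y_{22}$, whence $y_{00}y_{22}\approx y_{20}y_{02}$. Summing over $i$ and $j$ yields $y_0s_k\approx w_k^2$. Since $y_0-x_*$ is a residual, \eqref{eq:product} and \eqref{eq:moduli} now give
\begin{equation}
\label{eq:square}
x_*s_k\approx w_k^2,\qquad|x_*|^2\approx b.
\end{equation}

\emph{Step 5: the Cauchy--Schwarz inequality.} For linear forms $\ell,\ell'$ in $z$,
\[
|L(\bar x_*^2\ell\ell')|\leqslant\|x_*\bar\ell\|_L\,\|\bar x_*\ell'\|_L\leqslant\|\ell\|_L\|\ell'\|_L.
\]
This is the step that the complex hierarchy cannot reproduce. Apply it to each term of \eqref{eq:identity}, and use $2\|\ell\|_L\|\ell'\|_L\leqslant t^{-1}\|\ell\|_L^2+t\|\ell'\|_L^2$. We get
\begin{equation}
\label{eq:CS}
|L(\bar x_*^2\,w^Tw)|\leqslant L(w^HQw).
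\end{equation}
Let $\beta_*:=\|x_*^2\|_L$. Averaging \eqref{eq:square} over the blocks gives
\[
\beta_*=\beta+O(\Delta),\qquad\Big\|\tau x_*^2-\frac1Nw^Tw\Big\|_L\leqslant\|g\|_L+O(\Delta).
\]
Taking the inner product with $x_*^2$ and using \eqref{eq:CS}, we find
\[
\tau\beta_*^2\leqslant\frac1NL(w^HQw)+\beta_*\big(\|g\|_L+O(\Delta)\big)\leqslant\frac1NL(w^HQw)+\frac{\tau\beta_*^2}2+\frac{\|g\|_L^2+O(\Delta^2)}\tau.
\]
Since $\beta^2\leqslant2\beta_*^2+O(\Delta^2)$ and $\tau\leqslant1$, there is an absolute constant $C_0$ such that
\[
\frac{\tau N}4\beta^2\leqslant L\Big(w^HQw+\frac N\tau|g|^2\Big)+\frac{C_0}\tau\Big(\mu^2\beta^2N+\mu^{-2}\sum_k(R_k^2+V_k^2)\Big).
\]
Choose $\mu$ so that $C_0\mu^2\leqslant\tau^2/8$ and $C_0\mu\leqslant\tau$. Then $\frac{\tau N}8\beta^2\leqslant L(f_1)+\mu^{-3}L(|v|^2)$. By \eqref{eq:Lb},
\[
\frac{\tau N}{16}L(b)\leqslant L(f_1)+2\mu^{-3}L(|v|^2)=L(F)-\frac{\tau N}{32}\big(1-L(b)\big),
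\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $n_0:=9J$ and $c:=\delta/(6J)$. Proposition~\ref{prop:real} and \eqref{eq:b} show that $z^\opt$ minimizes $F$, with value $\tau N/32$, and that real order~2 is exact. For $d\leqslant cn=\delta N/2$, Proposition~\ref{prop:complex} bounds the complex relaxation by $576/K=\epsilon$ times this value. The form $F$ is positive semidefinite, so all relaxations have non-negative value. Finally, $|w|^2$, $N|g|^2$, $\sum|r|^2$, $|v|^2$, and $N|u|^2$ are bounded by absolute multiples of $|z|^2$, and $\|Q\|=t$. The norm of the matrix of $F$ is therefore at most some $M_\epsilon$ that depends only on $\epsilon$. All three points hold for $f:=F/M_\epsilon$ and $c_\epsilon:=\tau/(96JM_\epsilon)$.
\end{proof}

\subsection{Stability of the Separation}
\label{sub:stability}

Take an instance from Theorem~\ref{th:main}, and rotate the variables so that $z^\opt$ is the all-ones vector $\one$. The first-order optimality condition says that $C\one$ is real. Hence $M:=C-\operatorname{diag}(C\one)$ is Hermitian, and
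\begin{equation}
\label{eq:M}
M\one=0,\qquad z^HMz=f(z)-f^\opt\ \text{ on }\T^n,\qquad L(z^HMz)\geqslant c_\epsilon L(|Pz|^2)
\end{equation}
for every $L$ feasible at real order~2.

\begin{corollary}
\label{cor:open}
For all Hermitian matrices in a neighborhood of $C$, we have $\rho^\R_2=f^\opt>0$ and $\rho^\C_d\leqslant2\epsilon f^\opt$ for $1\leqslant d\leqslant cn$.
\end{corollary}
\begin{proof}
All of these values are $n$-Lipschitz functions of $C$, because $L(zz^H)$ is positive semidefinite with trace $n$. Only exactness remains to be shown. By \eqref{eq:M} applied to point evaluations, the global solution for $C$ is unique up to a common phase. By compactness, a matrix $C'$ close to $C$ has a global solution close to $\one$. Rotate this solution to $\one$, and form $M'$ as above. Then $M'$ is close to $M$, and $M'-M=P(M'-M)P$. Thus $L(z^HM'z)\geqslant(c_\epsilon-\|M'-M\|)L(|Pz|^2)\geqslant0$.
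\end{proof}

\begin{remark}
\label{rem:variants}
The lower bound also applies to several variants of the complex hierarchy. A slack variable in a sphere constraint~\cite{jm15} does not help, since it can be set to a constant. Sparse and multi-ordered relaxations~\cite{jm15,wm} are no stronger than the dense one at their highest order. The constraints $L(|p+\bar z_iq+\bar z_jq'|^2)\geqslant0$, with $p,q,q'$ holomorphic of degree at most $d$, are implied by order $d+2$, as one sees by multiplying by $|z_iz_j|^2$. This covers the hyponormality constraints of~\cite{jm18} and the first strengthening of~\cite{wang}. It does not cover constraints that couple all $n$ conjugate variables at once, such as the joint strengthening of~\cite{wang}.
\end{remark}

\section{Application to Electric Power Systems}
\label{sec:opf}

\subsection{Optimal Power Flow}

We use the model of~\cite[Section 4.1]{jm15}. Each bus $l$ has a voltage $v_l\in\C$, and we take both bounds on its magnitude equal to~1. Consider a line between buses $l$ and $m$ with admittance $g-\ii b$, where $g,b>0$, and no admittance to ground. Without a transformer, the active powers entering the line at its two ends are
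\[
g-\re\big[(g-\ii b)\bar v_lv_m\big]\qquad\text{and}\qquad g-\re\big[(g+\ii b)\bar v_lv_m\big].
\]
If generation has price~1 at $l$ and price~2 at $m$, the line contributes
\begin{equation}
\label{eq:cost}
3g-\re\big[(3g+\ii b)\bar v_lv_m\big]
\end{equation}
to the generation cost. If instead the line carries an ideal phase shifter of angle $\psi$, its active power loss is
\begin{equation}
\label{eq:loss}
g|v_l-e^{\ii\psi}v_m|^2=2g-2\re\big[ge^{\ii\psi}\bar v_lv_m\big].
\end{equation}

We place a generator at every bus. We choose demands and generation limits so that each limit constraint agrees, on the torus, with a positive semidefinite Hermitian form. This holds as soon as its constant term is large enough. The corresponding localizing constraints are then redundant in both hierarchies at every order, and the problem is of the form \eqref{eq:uqp} up to an additive constant.

\subsection{Separation on Power Networks}

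\begin{theorem}
\label{th:opf}
Let $\epsilon\in(0,1/2)$, and let $n$ be a multiple of $n_0$ with $cn\geqslant1$. There are optimal power flow problems that satisfy
\[
\rho^\R_2=f^\opt>\rho^\C_1,\qquad\rho^\C_d-\rho^\C_1\leqslant2\epsilon\,(f^\opt-\rho^\C_1)\quad\text{for all }1\leqslant d\leqslant cn,
\]
of each of the following kinds:
\begin{enumerate}
\item loss minimization on $n$ buses, with phase shifters;
\item generation cost minimization with prices $1$ and $2$, on at most $5n^2$ buses, with at most three lines at each bus and no transformers.
\end{enumerate}
All lines have positive resistance and reactance.
\end{theorem}
\begin{proof}
Take $C$ from Theorem~\ref{th:main}. For the first kind, install a line with $-ge^{\ii\psi}=C_{lm}$ for each $l<m$ such that $C_{lm}\neq0$. By \eqref{eq:loss}, the total loss is $v^HCv$ plus a constant, and the claim follows.

For the second kind, normalize $C$ as in \eqref{eq:M}, and denote its optimal value by $f_C$.

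\emph{The graph.} For each $1\leqslant k\leqslant n$, take a path $\mathcal{A}_k$ of $2n-1$ buses. Call every other bus, starting with the first, a port, and number the ports from $1$ to $n$. For $k<l$ with $M_{kl}\neq0$, join port $l$ of $\mathcal{A}_k$ to port $k$ of $\mathcal{A}_l$ by a new path of six lines. The graph has at most $5n^2$ buses and degree at most three. It is bipartite, with all ports on the same side. Let $\mathcal{T}_k$ be the tree formed by $\mathcal{A}_k$ and the inner buses of its paths to the $\mathcal{A}_l$ with $l>k$. These trees partition the buses. There is exactly one line between $\mathcal{T}_k$ and $\mathcal{T}_l$ if $M_{kl}\neq0$, and none otherwise.

\emph{The objective.} Define a Hermitian matrix $M'$ indexed by the buses. Put $M_{kl}$ on the line from $\mathcal{T}_k$ to $\mathcal{T}_l$. On the lines of each tree, put purely imaginary entries that make all row sums real. This amounts to finding a flow on a tree with prescribed divergence, which is possible because $\sum_{l\neq k}\im M_{kl}=0$. Choose the diagonal so that $M'\one=0$. Let $Ez$ be the vector equal to $z_k$ on $\mathcal{T}_k$. Then $E^HM'E=M$, since the two matrices have the same off-diagonal entries and both annihilate $\one$. Set
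\[
F'(v):=v^HM'v+\Lambda\sum_{k=1}^n\ \sum_{\text{lines }(l,m)\text{ of }\mathcal{T}_k}|v_l-v_m|^2.
\]
Let $z_k$ be the voltage at one fixed bus of $\mathcal{T}_k$, and let $r:=v-Ez$. The double sum is at least a positive multiple of $|r|^2$, and
\[
v^HM'v=z^HMz+2\re(r^HM'EPz)+r^HM'r.
\]
For large $\Lambda$, the form $F'(v)-z^HMz+\epsilon c_\epsilon|Pz|^2$ is therefore positive semidefinite. By \eqref{eq:M}, real order~2 gives the value $0=F'(\one)$, so it is exact. Since $C\succcurlyeq0$ and $c_\epsilon n\leqslant f_C$, order~1 gives at least $-(1+\epsilon)f_C$. The substitution $v=Ez$ shows that complex order $d\leqslant cn$ gives at most $-(1-\epsilon)f_C$. The fraction of the gap that it closes is thus at most $1-\frac{1-\epsilon}{1+\epsilon}\leqslant2\epsilon$.

\emph{The admittances.} Give price~1 to the side of the graph that contains the ports, and price~2 to the other side. On the torus, $F'$ is a constant minus $\sum\re(k_{lm}\bar v_lv_m)$, where each line is oriented from price~1 to price~2 and $k_{lm}\neq0$. By \eqref{eq:cost}, it suffices to rotate the variables so that every $k_{lm}$ has argument in $(0,\pi/2)$. Along each $\mathcal{A}_k$, we can make all arguments equal to $\pi/4$. On a path of six lines, rotating the five inner variables changes the six arguments arbitrarily, except that their alternating sum modulo $2\pi$ is preserved. Alternating sums of six numbers in $(0,\pi/2)$ fill the interval $(-3\pi/2,3\pi/2)$, so this is no restriction.
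\end{proof}

These networks are worst-case constructions with large angle differences, and the constant $c$ is small. The theorem does not conflict with the good performance observed on the test cases of~\cite{jm15,jm18}. It shows that this performance cannot be deduced from the Hermitian structure of the problem, its invariance under the torus, and the sparsity of the network.

\section{Conclusion}
\label{sec:conclusion}

On unimodular quadratic programs, the complex order needed to match real order~2 grows linearly with the number of variables in the worst case. Relaxing before converting to real numbers can thus save at most a square root in the size of the moment matrix, and it can cost an exponential. The same conclusion holds for optimal power flow. One question remains of practical interest: does the separation persist on power networks in which the angle difference across every line is constrained to be small?

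\appendix

\section{Proof of Lemma~\ref{lem:spread}}
\label{app:spread}

We follow the net argument of~\cite{bddw}, and use the following form of concentration of measure~\cite[Chapter 5]{meckes}. There is an absolute constant $c_1>0$ such that, if $U$ is uniformly distributed on $SO(N)$ with $N\geqslant3$ and $h$ is 1-Lipschitz for the Frobenius norm, then $h(U)$ deviates from its mean by more than $s$ with probability at most $2e^{-c_1Ns^2}$.

Split $U$ into three $m\times N$ blocks $A$, $U_1$, $U_2$, and set $B:=(U_1+\ii U_2)/\sqrt2$. The rows of $A$, $B$, $\bar B$ are orthonormal. Fix a unit vector $q\in\C^N$. The function $|Bq|$ of $U$ is 1-Lipschitz. Its square has mean $m/N=1/3$, because each row of $U$ has covariance $I/N$ and distinct rows are uncorrelated. By concentration its variance is $O(1/N)$, so its mean exceeds $0.55$ for large $N$. Hence $|Bq|<1/2$ with probability at most $2e^{-c_1N/400}$.

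The unit vectors with at most $k:=\lfloor\delta N\rfloor$ non-zero entries admit a $1/4$-net of cardinality at most $\binom Nk9^{2k}\leqslant(81e/\delta)^{\delta N}$. If $\delta$ is a small absolute constant and $N$ is large, the union bound provides $U$ with $|Bq|\geqslant1/2$ on the net. Since $\|B\|=1$, the lemma follows for large $N$. Decreasing $\delta$ ensures that $\delta N<1$ for the remaining $N$, in which case the last condition is empty.

\section{Moment Estimates}
\label{app:moments}

Here, implied constants depend only on $K$, and $\sigma$ is small in terms of $K$.

\medskip\noindent\emph{The function $\theta$.} Write $\phi(\xi)=\phi_1(\sigma\xi)$, where $\phi_1$ is a fixed trigonometric polynomial. For $1\leqslant l\leqslant4$, the Taylor series of $\phi_1^l(\zeta)$ in $(\zeta,\bar\zeta)$ is $\zeta^l$ plus terms of degree at least~3. Thus there is an absolute constant $C_1$ such that, for all $\zeta\in\C$ and $j\geqslant1$,
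\[
|\dbar\phi_1^l(\zeta)|\leqslant C_1|\zeta|^2,\qquad|\dbar^2\phi_1^l(\zeta)|\leqslant C_1|\zeta|,\qquad|\dbar^j\phi_1^l(\zeta)|\leqslant C_1^j.
\]
The last bound gives $\theta\leqslant8\cdot5^{-5}+12(e^{\kappa C_1^2\sigma^2}-1)\leqslant1$. Using the first two bounds for $j=1,2$, the last one for $j\geqslant3$, and $|\phi(\xi)|\leqslant\sigma|\xi|$, we also get $\theta(\xi)=O(\sigma^5(1+|\xi|^5))$. Hence $\E\,\theta(\xi_k)=O(\sigma^5)$.

Abbreviate $\phi(\xi_k)$ to $\phi_{(k)}$. For $j\in\{1,2\}$, the definition of $\pi^0_\xi$ now gives
\begin{equation}
\label{eq:wphi}
L(w_k^j)=\E\,\phi_{(k)}^j,\qquad L(w_k^j\bar w_l^j)=\E\,\phi_{(k)}^j\bar\phi_{(l)}^j+\begin{cases}0&\text{if }k\neq l,\\O(\sigma^5)&\text{if }k=l.\end{cases}
\end{equation}
These expectations are defined because $\delta N\geqslant2d\geqslant2$.

\medskip\noindent\emph{Second moments.} Let $\chi_1,\dots,\chi_{2N}$ be the real and imaginary parts of the $\xi_k$. The Gaussian characteristic function gives
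\[
Y_{ij}:=\tfrac1{64}\E\sin(8\sigma\chi_i)\sin(8\sigma\chi_j)=\tfrac1{64}e^{-32\sigma^2X_{ii}}\sinh(64\sigma^2X_{ij})\,e^{-32\sigma^2X_{jj}}.
\]
The $j$-th entrywise power of $X$ is a submatrix of $X^{\otimes j}$, so its norm is at most $\|X\|^j\leqslant(t+K)^j$. Expanding $\sinh$ yields $\|Y-\sigma^2X\|=O(\sigma^4)$. By \eqref{eq:wphi}, $\|L(ww^H)-\sigma^2\Gamma\|=O(\sigma^4)$. Since $Q\Gamma=I$ and $\Tr Q\leqslant tN$, the first part of \eqref{eq:moments} follows. In the same way, $L(w_k^2)=\sigma^2\Sigma_{kk}+O(\sigma^4)$.

\medskip\noindent\emph{Fourth moments.} We have $\phi(\xi)=\sigma\xi+O(\sigma^3|\xi|^3)$. By \eqref{eq:wphi} and Wick's formula,
\[
L(w_k^2\bar w_l^2)=\sigma^4\big(\Sigma_{kk}\Sigma_{ll}+2\Gamma_{kl}^2\big)+O(\sigma^5).
\]
Now $\sigma^2\Tr\Sigma=\tau N$ and $\sum_{k,l}\Gamma_{kl}^2=\Tr(\Gamma\bar\Gamma)=\Tr(\Gamma Q)=N$. Therefore
\[
L(|g|^2)=L\Big(\Big|\frac1N\sum_kw_k^2-\tau\Big|^2\Big)=\Big(\tau^2+\frac{2\sigma^4}N\Big)-2\tau^2+\tau^2+O(\sigma^5),
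\]
which is the second part of \eqref{eq:moments}.

\end{document}
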